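\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Local Stability and Dwell-Time Boundedness for UAV Control with Multiple Artificial Potential Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple artificial potential functions (MAPOFs) steer an unmanned aerial vehicle (UAV), modeled as a planar double integrator, around static obstacles by switching among three attractive forces and one repulsive force. For a target at least one detection radius away from the obstacles, Archila, Vande Wouwer and Schiffer stated two dwell-time conditions for closed-loop stability. We give a short, self-contained proof of their theorem. The target is locally exponentially stable for any dwell-times. If every attractive mode is held as long as their first condition requires, then all trajectories are bounded, and the second condition is unnecessary. The reason is that the repulsive mode acts only in a bounded set of positions, so it adds at most a constant to the norm of the state, however long it lasts. We also bound the piecewise smooth trajectories when repulsion may interrupt the other modes, under the first condition and a weakened second one.
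\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{utonomous} flight requires a vehicle to react to obstacles with little onboard computation. Artificial potential functions meet this need by letting the target attract the vehicle and the obstacles repel it \cite{khatib}. A single potential, however, can cause oscillations and deadlocks. Archila, Vande Wouwer and Schiffer \cite{source} therefore proposed switching among multiple artificial potential functions (MAPOFs). Their main result \cite[Theorem~1]{source} asserts that the target is stable when two dwell-times are large enough. The difficulty is that the modes have different equilibria and one of them is unstable.

Two lines of research address these features. The first extends the dwell-time argument of Morse \cite{morse} to systems with several equilibria and yields bounded trajectories \cite{alpcan,veer,dellarossa}. These results require every subsystem to be stable. The second admits unstable subsystems, but limits their activation time so that the stable ones can offset the growth \cite{zhai,muller,kundu}.

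The proof in \cite{source}, which is the only earlier one known to us, combines both lines.\footnote{Numbering and comparisons refer to the arXiv version \cite{source}. We have not seen the full text of the journal version \cite{journal}.} After showing that the equilibrium is unique, it passes to a system with state jumps and expands the state into sums of products of matrix exponentials. It then counts the unstable factors in each product and estimates them through a bound $T_t$ on the duration of a repulsion. The outcome is a bound on the trajectories, from which stability is inferred. Two steps need repair: the bound does not tend to zero with the initial state, and a repulsion can outlast $T_t$ (Section~\ref{sec:case}).

We avoid this machinery by using \emph{where} the unstable mode acts instead of \emph{how long} it acts. During a repulsion the position is confined to a disc. The force is then bounded, and the damping limits the speed. This is an elementary instance of output-to-state stability \cite{sontag}, with the position as output. The other ingredients are standard: variation of constants, as in \cite{dellarossa}, and contraction over a dwell-time \cite{morse}. As in \cite{source,kundu}, we use that two unstable modes are never consecutive. For the model of \cite{source}, our contributions are the following.
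\begin{itemize}
\item We prove the stability asserted in \cite[Theorem~1]{source}, in a local exponential form and for arbitrary dwell-times.
\item Under the timing rule used in the proof of that theorem, we derive boundedness of all trajectories from one scalar recursion. Only the first dwell-time condition is needed.
\item For the relaxed timing rule of \cite[Corollary~1]{source}, we bound all solutions with piecewise constant switching. The first condition is kept, and the second is replaced by a weaker one that does not contain $T_t$.
\end{itemize}

Sections~\ref{sec:prob} and~\ref{sec:control} recall the model and the controller. Section~\ref{sec:main} contains the proofs, Section~\ref{sec:case} revisits the numerical parameters of \cite{source}, and Section~\ref{sec:end} concludes.

\section{PROBLEM FORMULATION}
\label{sec:prob}
The UAV position $\xi(t)\in\R^2$ obeys $\ddot\xi=u$. The target is $\eta\in\R^2$, and a static obstacle is located at $\zeta\in\R^2$. The security radius $r_m$ and the detection radius $r_d$ satisfy, as in \cite{source},
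\[
0<r_m<r_d\le\|\eta-\zeta\|.
\]
Here $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. Several obstacles are treated in Section~\ref{sec:multi}.

\section{MAPOF CONTROL STRATEGY}
\label{sec:control}
The controller in this section is that of \cite{source}.

\subsection{State space partitioning and forces}
The plane is divided into four regions. The repulsion region $\Omega_4$ is the open disc of radius $r_m$ about $\zeta$, whose closure we call $D$. The avoidance regions $\Omega_2$ and $\Omega_3$ lie in two closed sectors with vertex $\zeta$, neither of which contains $\eta$. The attraction region $\Omega_1$ is the rest of the plane. The shapes of $\Omega_2$ and $\Omega_3$ matter below only through the fact that
\[
r:=\operatorname{dist}(\eta,\Omega_2\cup\Omega_3\cup\Omega_4)>0.
\]
Mode $i$ applies the force $F_i(\xi)=\kappa_i(q_i-\xi)$, where
\[
\begin{aligned}
(\kappa_1,\kappa_2,\kappa_3,\kappa_4)&=(k_\eta,k_g,k_g,-k_\zeta),\\
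(q_1,q_2,q_3,q_4)&=(\eta,g_1^*,g_2^*,\zeta).
\end{aligned}
\]
The gains $k_\eta,k_g,k_\zeta$ are positive, and $g_1^*,g_2^*$ are fixed virtual positions beside the obstacle.

\subsection{Closed-loop system and error dynamics}
Let $u=F_\sigma(\xi)-k_d\dot\xi$, with $k_d>0$ and active mode $\sigma(t)\in\{1,2,3,4\}$. The errors $x_1=\eta-\xi$ and $x_2=-\dot\xi$ satisfy
\begin{equation}
\dot x_1=x_2,\qquad \dot x_2=-k_dx_2-F_\sigma(\xi).
\label{eq:sys}
\end{equation}
Equivalently, $\dot x=A_\sigma x+b_\sigma$ with
\[
A_i=\begin{bmatrix}0&1\\-\kappa_i&-k_d\end{bmatrix}\otimes I_2,\qquad
b_i=\begin{bmatrix}0\\ \kappa_i(\eta-q_i)\end{bmatrix}.
\]
Note that $b_1=0$. The matrices $A_1,A_2,A_3$ are Hurwitz, and we call their modes \emph{stable}. The matrix $A_4$ has a positive eigenvalue.

\subsection{State- and time-dependent switching}
The signal $\sigma$ is constant on successive intervals $[t_k,t_{k+1})$, $k\ge0$, and changes value at $t_1,t_2,\dots$. If there is no switch after $t_k$, we put $t_{k+1}=\infty$. A solution is a continuous function on the union of these intervals that satisfies \eqref{eq:sys} on each of them. The switching law has two state-dependent properties.
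\begin{itemize}
\item[(S1)] Initially and at each switch, the position selects the mode: $\xi(t_k)\in\overline{\Omega}_{\sigma(t_k)}$.
\item[(S2)] Mode 4 is not held once its region is left: $\sigma(t)=4$ implies $\xi(t)\in D$.
\end{itemize}
Two timing rules, with dwell-times $T_{D_1},T_{D_2}>0$, appear in \cite{source}.
\begin{itemize}
\item \emph{Relaxed timing.} Before a switch to another stable mode, a stable mode is held for at least $T_{D_1}$, and for at least $T_{D_2}$ if it was entered from mode 4.
\item \emph{Standard timing.} In addition, a stable mode is held for at least $T_{D_1}$ before a switch to mode 4.
\end{itemize}
Standard timing is the rule listed in \cite[Section~III-C]{source} and used in the proof of \cite[Theorem~1]{source}. It prevents switching times from accumulating. The displayed switching function \cite[Eq.~(11)]{source} and \cite[Corollary~1]{source} let mode 4 start without delay, which relaxed timing allows. We treat both rules.

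\section{DWELL-TIME CONDITIONS FOR CLOSED-LOOP STABILITY}
\label{sec:main}

\subsection{Preliminary observations}
Fix $a\ge0$ and $\alpha^->0$ such that
\begin{equation}
\|e^{A_it}\|\le e^{a-\alpha^-t},\qquad t\ge0,\quad i=1,2,3.
\label{eq:exp}
\end{equation}
Any such pair may be used, including the one in \cite{source}. Put $R=\|\eta-\zeta\|+r_m$ and
\[
c=\max\left\{\frac{e^a\|b_2\|}{\alpha^-},\ \frac{e^a\|b_3\|}{\alpha^-},\ R+\frac{k_\zeta r_m}{k_d}\right\}.
\]

If one stable mode is active on $[s,t)$, variation of constants and \eqref{eq:exp} give
\begin{equation}
\|x(t)\|\le e^{a-\alpha^-(t-s)}\|x(s)\|+c.
\label{eq:stable}
\end{equation}

If mode 4 is active on $[s,t)$, then (S2) gives $\|x_1\|\le R$ and $\|F_4\|\le k_\zeta r_m$ on $[s,t]$. By \eqref{eq:sys},
\[
x_2(t)=e^{-k_d(t-s)}x_2(s)-\int_s^te^{-k_d(t-\theta)}F_4(\xi(\theta))\,d\theta,
\]
so $\|x_2(t)\|\le\|x_2(s)\|+k_\zeta r_m/k_d$. Whatever the length of the interval, it follows that
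\begin{equation}
\|x(t)\|\le\|x(s)\|+c.
\label{eq:rep}
\end{equation}

\subsection{Tuning criterion for MAPOF control}

\begin{theorem}
\label{th:main}
Let the switching in \eqref{eq:sys} satisfy (S1) and (S2).
\begin{itemize}
\item[(i)] For any timing rule and any dwell-times, the origin is a locally exponentially stable equilibrium: if $\|x(t_0)\|<re^{-a}$, then
\[
\|x(t)\|\le e^{a-\alpha^-(t-t_0)}\|x(t_0)\|,\qquad t\ge t_0.
\]
\item[(ii)] Assume standard timing, with arbitrary $T_{D_2}$ and
\begin{equation}
T_{D_1}\ge\frac{a+\rho}{\alpha^-}
\label{eq:td1}
\end{equation}
for some $\rho>0$. Then every solution is bounded. More precisely,
\begin{equation}
\|x(t_k)\|\le e^{-\rho\lfloor k/2\rfloor}\|x(t_0)\|+\frac{2c}{1-e^{-\rho}},
\label{eq:bound}
\end{equation}
and $\|x(t)\|\le e^a\|x(t_k)\|+c$ on $[t_k,t_{k+1})$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(i) By (S1), only mode 1 can be selected when $\|x\|<r$. Hence $\sigma(t_0)=1$. Since $b_1=0$, \eqref{eq:exp} gives the stated estimate, and with it $\|x(t)\|<r$, up to and including the first switching time. That switch would select mode 1 again, so no switch occurs.

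(ii) Each interval between switches satisfies
\[
\|x(t_{k+1})\|\le\gamma_k\|x(t_k)\|+c,
\]
where $\gamma_k=e^{-\rho}$ for a stable mode, by \eqref{eq:stable} and \eqref{eq:td1}, and $\gamma_k=1$ for mode 4, by \eqref{eq:rep}. Of two consecutive modes at least one is stable. Therefore
\[
\|x(t_{k+2})\|\le e^{-\rho}\|x(t_k)\|+2c.
\]
As \eqref{eq:bound} holds for $k=0$ and $k=1$, it holds for all $k$ by induction. The bound on $[t_k,t_{k+1})$ follows from \eqref{eq:stable} or \eqref{eq:rep}.
\end{IEEEproof}

\textbf{Remark 1.} The result \cite[Theorem~1]{source} asserts stability of the origin under \eqref{eq:td1} and
\begin{equation}
T_{D_2}\ge\frac{2a+\alpha^+T_t+\rho}{\alpha^-},
\label{eq:old}
\end{equation}
where $\alpha^+>0$ bounds the growth rate of $e^{A_4t}$ and $T_t>0$. Part (i) contains this assertion. Part (ii) gives, without \eqref{eq:old}, the global boundedness at which the proof in \cite{source} arrives. It has the same decay factor $e^{-\rho}$ per two switches as \cite[Eq.~(36)]{source}, with different constants. If the dwell-time is not enforced on the very first interval, one applies (ii) from $t_1$ and uses $\|x(t)\|\le e^a\|x(t_0)\|+c$ on $[t_0,t_1]$.

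\subsection{Relaxation of the dwell-time}
The main theorem is now proved. Under relaxed timing, part (i) still applies, but the UAV may bounce on $D$ many times in quick succession. To extend part (ii), we show that a whole series of repulsions obeys an estimate like \eqref{eq:rep}. The tool is a truncated form of the total mechanical energy, a classical Lyapunov function \cite{koditschek}.

\begin{corollary}
\label{cor:relax}
Let the switching in \eqref{eq:sys} satisfy (S1), (S2) and relaxed timing, with \eqref{eq:td1} and
\begin{equation}
T_{D_2}\ge\frac{2a+\rho}{\alpha^-}.
\label{eq:td2}
\end{equation}
Then the origin is locally exponentially stable, and every solution is bounded on its interval of definition.
\end{corollary}

\begin{IEEEproof}
Stability is Theorem~\ref{th:main}(i). For boundedness, let $U_i(\xi)=\frac{\kappa_i}{2}\|\xi-q_i\|^2$, so that $F_i=-\nabla U_i$, and put
\[
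L=\max_i\max_{D}U_i,\quad
f=\max\left\{\sqrt{2k_\eta L},\sqrt{2k_gL},k_\zeta r_m\right\}.
\]
Along a solution, $U_\sigma\le L$ implies $\|F_\sigma\|\le f$. This follows from $\|F_i\|^2=2\kappa_iU_i$ in a stable mode and from (S2) in mode 4.

Take an interval $[\tau,\tau']$ such that $\xi\in D$ at both ends and at every switch in between. On it, define
\[
h=\max\{U_\sigma(\xi)-L,0\},\qquad W=\tfrac12\|x_2\|^2+h.
\]
In every mode $h$ vanishes on $D$. Thus $h$ and $W$ have no jumps and are absolutely continuous. Where $h>0$, we have $\dot W=-k_d\|x_2\|^2$. Almost everywhere on the set where $h=0$, we have $\dot h=0$, and hence
\[
W=\tfrac12\|x_2\|^2,\qquad \dot W\le\|x_2\|\,(f-k_d\|x_2\|).
\]
In both cases $\dot W\le0$ whenever $W>f^2/(2k_d^2)$. Since $h=0$ at both ends, $\|x_2(\tau')\|\le\max\{\|x_2(\tau)\|,f/k_d\}$. Consequently,
\begin{equation}
\|x(\tau')\|\le\|x(\tau)\|+c',\qquad c'=R+f/k_d.
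\label{eq:series}
\end{equation}

Let $s_0=t_0$, and let $s_1<s_2<\cdots$ be the switches between two stable modes. Take $t>s_j$ with no such switch in $(s_j,t)$. If mode 4 does not occur in $[s_j,t)$, then \eqref{eq:stable} applies to this interval. Otherwise, let $\tau$ and $\tau'$ be the infimum and supremum of the times in $[s_j,t)$ at which $\sigma=4$. Every switch between them enters or leaves mode 4, so \eqref{eq:series} applies by (S2). Each of $[s_j,\tau)$ and $[\tau',t)$ is empty or carries one stable mode. Using \eqref{eq:stable}, \eqref{eq:series} and \eqref{eq:stable} in turn gives
\[
\|x(t)\|\le e^{2a-\alpha^-(t-\tau')}\|x(s_j)\|+C,
\]
where $C=e^a(c+c')+c$.

In either case $\|x(t)\|\le e^{2a}\|x(s_j)\|+C$. For $t=s_{j+1}$, relaxed timing gives $t-s_j\ge T_{D_1}$ in the first case and $t-\tau'\ge T_{D_2}$ in the second. By \eqref{eq:td1} and \eqref{eq:td2},
\[
\|x(s_{j+1})\|\le e^{-\rho}\|x(s_j)\|+C.
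\]
Hence $\|x(s_j)\|\le e^{-\rho j}\|x(t_0)\|+C/(1-e^{-\rho})$, and the solution is bounded.
\end{IEEEproof}

Condition \eqref{eq:td2} follows from \eqref{eq:old}. It also follows from the condition of \cite[Corollary~1]{source}, which is \eqref{eq:old} with $3a$ in place of $2a$. The hypotheses of \cite[Theorem~1]{source} therefore give stability and boundedness under either timing rule.

\subsection{Multiple obstacles}
\label{sec:multi}
Suppose there are finitely many static obstacles, each at distance at least $r_d$ from the target, and that (S1) and (S2) refer to the obstacle currently in use. Take the smallest $r$ and the largest $R$ and $c$ over the obstacles. Estimates \eqref{eq:stable} and \eqref{eq:rep} use only bounds on $b_\sigma$, $x_1$ and $F_4$, so they remain valid even if the current obstacle changes while a mode is held. Theorem~\ref{th:main} then holds with the same proof. Corollary~\ref{cor:relax} also holds, provided the virtual positions are fixed during each activation. In its proof, $D$ becomes the union of the closed security discs and $L$ the maximum of all the potentials on $D$.

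\section{NUMERICAL CASE STUDY}
\label{sec:case}
The simulations in \cite{source} use $k_\zeta=20$, $k_d=4.37$ and $r_m=3\,\mathrm{m}$. The eigenvalues of $A_4$ are then $\lambda_+\approx2.79$ and $\lambda_-\approx-7.16$. Assuming a clearance $\mu=5\,\mathrm{cm}$ from the obstacle, the authors take $T_t=0.5\,\mathrm{s}$.

For $\|y\|=\mu$, the curve $\xi(t)=\zeta+e^{\lambda_+t}y$ solves the closed loop in mode 4 and respects this clearance. Yet it remains in that mode for $\log(60)/\lambda_+\approx1.47\,\mathrm{s}$, so $T_t$ does not bound the duration of a repulsion. The solution $\xi(t)=\zeta+e^{\lambda_-t}y$ never leaves mode 4 and tends to the obstacle. In particular, the convergence in Theorem~\ref{th:main}(i) cannot be made global. Estimate \eqref{eq:rep} covers both solutions.

The dwell-times reported in \cite{source} are $T_{D_1}=1.60\,\mathrm{s}$ and $T_{D_2}=6.25\,\mathrm{s}$. Under standard timing, Theorem~\ref{th:main} places no restriction on the latter. Under relaxed timing, $T_{D_2}=2T_{D_1}$ satisfies \eqref{eq:td2} whenever $T_{D_1}$ satisfies \eqref{eq:td1}. For the reported $T_{D_1}$, this is $3.20\,\mathrm{s}$.

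\section{Conclusion}
\label{sec:end}
The stability theorem for MAPOF control rests on two observations. No switch occurs near the target, and a repulsion adds at most a constant to the norm of the state. The first gives local exponential stability. The second gives bounded trajectories under standard timing and condition \eqref{eq:td1}, and it extends to relaxed timing under the additional condition \eqref{eq:td2}.

Like the original theorem, these results do not guarantee a minimum distance from the obstacles or convergence from distant initial states. Such guarantees would have to use the geometry of the avoidance regions and restrict the initial state.

\end{document}
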